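# Scaling Laws of Trial and Error Algorithms in the Collision Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trial and Error Learning (TEL) and Optimal Distributed Learning (ODL) select efficient outcomes when their noise vanishes in a fixed game. This does not say how small the noise must be in a large network, or how long the players must wait. We analyze the exact Markov chains of both algorithms for $K$ players sharing $N\ge K$ resources with binary collision utilities.

For TEL with $N-K$ fixed, a small experimentation probability $\epsilon\ge K^{-10}$ and acceptance probability $g$, performance is governed by $\theta=KN\epsilon/g$. As $K\to\infty$, the fraction of time spent at the optimum tends to 1 if $\theta\to0$ and to 0 if $\theta\to\infty$. In between, its limit is given by an explicit chain on integer partitions. Once $\theta$ exceeds a constant times $\log^5(1/\epsilon)$, the worst-case hitting time is exponential in $\sqrt\theta$, up to logarithmic factors in the exponent. When $g=1$, the best choice of a small $\epsilon$ gives a worst-case hitting time of order $K^3$.

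For ODL, every tuning is exponentially slow at a fixed load $K/N>1/2$. At a fixed load below $1/2$, a tuning outside the originally prescribed range gives time $O(K\log K)$.

## I. Introduction

In many decentralized systems, an agent observes only its own action and the utility it produces. Trial and error rules [2] are designed for this situation. In interdependent games, TEL [3] selects a Pure Nash Equilibrium of maximal welfare when one exists, and ODL [4] selects a profile of maximal welfare. These rules and their variants have been applied to channel and power selection [5], [6], multi-player bandits [7] and matching markets [8].

Their guarantees are obtained by fixing the game and letting the noise tend to zero. A designer, however, must choose a positive noise level for a given number of players, and small-noise and large-population limits need not commute [10]. The same difficulty appears in [7], whose regret analysis requires a small enough noise and involves the mixing time of the chain. Exponential lower bounds for uncoupled dynamics [9] concern worst-case games, so they do not settle the matter for simple resource sharing.

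The closest earlier work treats this question through approximated Markov chains. Rose et al. [5], [6] estimate the convergence time of trial and error learning in wireless networks. Gaveau, Le Martret and Assaad [1] study the collision game. They index the recurrent states by integer partitions, keep a few intermediary states and neglect simultaneous experiments. From numerical evaluation, they observe a convergence time that is polynomial in $K$ for TEL and exponential for ODL. We know of no proof of the dependence on $K$ for either exact chain.

This paper makes four contributions. The first three concern TEL with a fixed number of spare resources.

1. We locate the noise threshold at which TEL stops selecting the optimum, and find the limiting stability at the threshold.
2. Above a polylogarithmic multiple of the threshold, we determine the exponential order of the stability and of the worst-case hitting time, up to logarithmic factors. The polynomial law of [1] holds up to the threshold, but not at fixed small noise as $K\to\infty$.
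3. We determine the order of the worst-case hitting time under the best small noise level.
4. We prove the exponential convergence time observed for ODL at any fixed positive load. Retuning can remove it at loads below $1/2$, and cannot at loads above $1/2$.

The partition representation and the picture of one player expelling another come from [1]. Exponential drift arguments are classical [11]. The main new ingredient is a potential that controls all simultaneous experiments and expulsions.

Section II gives the model and Section III the results. Section IV collects general tools. Sections V, VI and VII analyze TEL, and Section VIII concludes. The appendices contain the transition estimates for TEL and the analysis of ODL.

## II. Model

Each of $K$ players chooses one of $N=K+s$ resources at each iteration, where $s\ge0$. Its utility $u$ is 1 if nobody else makes the same choice, and 0 otherwise. Each player stores a mood, a benchmark resource and a benchmark utility $\bar u$. Players randomize independently and update simultaneously. We keep only the states that can occur after one iteration.

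### A. TEL

With binary utilities, the rules of [3] are as follows.

- **Content.** With probability $1-\epsilon$, the player uses its benchmark. It then becomes watchful if $u<\bar u$ and hopeful if $u>\bar u$. With probability $\epsilon$, it *experiments* on a uniformly chosen other resource and remains content. If the experiment gives $u>\bar u$, then with probability $g$ it *moves*, adopting this resource and utility as benchmarks.
- **Watchful** ($\bar u=1$). The player uses its benchmark. It becomes content if $u=1$ and discontent if $u=0$.
- **Hopeful** ($\bar u=0$). The player uses its benchmark and becomes content with $\bar u=u$.
- **Discontent.** The player chooses uniformly among all resources. With probability $f_u$ it *settles*, becoming content with this resource and utility as benchmarks.

We allow any $g\in[\sqrt\epsilon,1]$ and $f_0,f_1\in[\epsilon^{1/(2K)},1]$. This covers the range in [3], as well as the values $g=f_1=1$, $f_0=\epsilon^{1/(2K)}$ used in the transition probabilities of [1]. Put
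$$L=\log\frac1\epsilon,\qquad \delta=1-\epsilon^{1/(2K)}\le\frac{L}{2K},\qquad \rho=\frac{\epsilon g}{N},\qquad \theta=\frac{KN\epsilon}{g}.$$
Note that $\theta\rho=K\epsilon^2$ and $K^2\epsilon\le\theta\le KN\sqrt\epsilon$.

### B. ODL

A content player experiments with probability $\eta\in(0,1)$, and a discontent player chooses uniformly. A content player whose action and utility both match its benchmarks keeps its state. Any other player with $u=1$ becomes content, with its current action and utility as benchmarks. Any other player with $u=0$ does the same with probability $\epsilon$, and otherwise becomes discontent.

The tunings in [1] and [4] satisfy $\eta\le\epsilon^K$. We also allow $\eta$ and $\epsilon$ to be chosen freely.

### C. Markov chain and performance metrics

A player that is not discontent is a *resident* of its benchmark resource. It is a *0-player* or a *1-player* according to $\bar u$. A resource is *empty* if it has no resident and *crowded* if it has at least two. A sole resident is a *loner*, and a content loner with $\bar u=1$ is an *owner*. The *visitors* of a resource are the experimenters and discontent players that choose it. No resource has two hopeful residents, since a hopeful player has just received utility 1 there.

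Let $b_x$ be the number of 0-players at resource $x$. If $b_x\ge2$, we call $x$ a *cluster* of size $b_x$. We write $m$ for the number of clusters, $d$ for the number of discontent players, and
$$J=\sum_x(b_x-1)_+,\qquad X=K-\#\{\text{nonempty resources}\}.$$

A state is *optimal* if all players are owners. Optimal states are equivalent under relabeling and are accessible from every state. We use two metrics.

- The *stability* $\alpha$ is the probability of the optimal states under a stationary law $\pi$. It is also the long-run fraction of time spent in them from any start.
- The *convergence time* $T$ is their expected first hitting time, maximized over initial states. In [1], this time is measured from the state with all players on one resource.

## III. Results

In the statements on TEL, $s$ is fixed, and $c,C,\epsilon_0>0$ depend only on $s$.

Define a continuous-time chain $\Pi_\theta$ on finite multisets of cluster sizes $\{b_1,\dots,b_m\}$, with $b_i\ge2$ and $J=\sum_i(b_i-1)$. Its transitions are the following.

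- Cluster $i$ loses one member at rate $b_i(s+J)$, and is deleted if its size becomes 1.
- Each cluster gains one member at rate $\theta/(s+J+m+2)$.
- A new cluster of size 2 appears at rate $\theta/(s+J+m+2)$.

Let $\alpha_s(\theta)$ be the stationary probability of the empty multiset. We have $\alpha_s(0)=1$ and $0<\alpha_s(\theta)<1$ for $\theta>0$.

**Theorem 1 (threshold of TEL).** Let $K\to\infty$ with $K^{-10}\le\epsilon\le\epsilon_0$. If $\theta\to\theta_0\in[0,\infty)$, then
$$\alpha\to\alpha_s(\theta_0),\qquad T=\Theta\!\left(\frac{N}{\epsilon g}\right),$$
with implied constants depending on $s$ and $\theta_0$. If $\theta\to\infty$, then $\alpha\to0$.

**Theorem 2 (TEL above the threshold).** If $\epsilon\le\epsilon_0$ and $\theta\ge CL^5$, then
$$\exp\big(c\sqrt\theta\,L^{-3/2}\big)\le\frac1\alpha\le1+T\le\exp\big(C\sqrt\theta\,L\big).$$
Moreover, with stationary probability at least $1-\exp(-c\sqrt\theta L^{-3/2})$,
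$$c\sqrt\theta\,L^{-3/2}\le m\le X\le C\sqrt\theta .$$

**Theorem 3 (best tuning of TEL).** Fix $G\in[0,1/2]$ and let $g=\epsilon^G$. For any admissible choice of $f_0,f_1$,
$$\inf_{0<\epsilon\le\epsilon_0}T=\Theta\big(K^{(3+G)/(1-G)}\big).$$
This order is attained at $\theta=1$.

**Theorem 4 (threshold of ODL).** Fix $\zeta\in(0,1/2)$, and let $K$ be large with $\zeta\le K/N\le1$. Here $c$ and $C$ depend only on $\zeta$.

(a) Suppose that $K/N\ge1/2+\zeta$, or that $\eta\le\epsilon^K$. Start with all players content on one resource, with $\bar u=0$. Then the expected hitting time of the optimum is at least $e^{cK}$.

(b) Suppose that $K/N\le1/2-\zeta$ and $\epsilon\le\eta\le c/K$. Then $T\le C\eta^{-1}\log K$ and $1-\alpha\le CK\eta$.

To interpret these results, take $g=1$. One expects TEL to lose the optimum when $K$ is of order $1/\epsilon$, since someone then experiments at most iterations. In fact it loses the optimum when $K$ is of order $1/\sqrt\epsilon$, while experiments are still rare. In the range of Theorem 2, the fraction of players trapped in clusters is of order $\sqrt\epsilon$ up to logarithms, far above the fraction $\epsilon$ that experiment. At full load, the best tuning of TEL takes cubic time, whereas every tuning of ODL takes exponential time.

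## IV. Tools for the metrics computation

Let $\varphi(t)$ be the expected number of optimal states among the first $t$ states, starting from an optimal one. Then
$$\frac1\alpha\le1+T,\qquad \varphi(t)-T\le\alpha t\le\varphi(t).\tag{1}$$
The first inequality follows from Kac's return time formula. For the second, start from $\pi$ and apply the strong Markov property at the first optimal state.

Now fix the current state. An iteration is determined by independent variables $\omega_k$, each consisting of the resource visited by player $k$, if any, and a uniform coin for its acceptance decision. A variable is *local at $x$* if it is determined by the $\omega_k$ of the residents of $x$ and by the identities and coins of the visitors of $x$. The next lemma rests on a generalized Hölder inequality of the type in [12], [13].

**Lemma 1.** Let $Y=\sum_xY_x$, where $Y_x\in[0,1]$ is local at $x$. For $|t|\le1/3$,
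$$\log\mathbb E e^{tY}\le(t+3t^2)\,\mathbb EY.$$

*Proof.* First take disjoint events of probabilities $p_x$, and positive variables $F_x$ that are constant outside the respective events. We claim that $\mathbb E\prod F_x\le\prod\|F_x\|_2$.

Normalize the constants to 1, and let $u_x$ be the conditional mean of $F_x$ on its event. Then $\|F_x\|_2^2\ge1+p_x(u_x^2-1)$. Merge two events with data $(p,u)$ and $(q,v)$ into one with data $(p+q,\frac{pu+qv}{p+q})$. The product of their two lower bounds decreases by
$$pq\Big[(u^2-1)(v^2-1)+\frac{(u-v)^2}{p+q}\Big]\ge pq(uv-1)^2\ge0,$$
while $\mathbb E\prod F_x=1+\sum p_x(u_x-1)$ is unchanged. After all events are merged, the claim is Jensen's inequality.

Now let each $F_x>0$ be local at $x$, and integrate over one $\omega_k$. Separate the factor of the resource where $k$ resides, if any, by Hölder's inequality with exponents $3$ and $3/2$. Applying the claim to the other $F_x^{3/2}$ gives
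$$\mathbb E_k\prod F_x\le\prod(\mathbb E_kF_x^3)^{1/3}.$$
The new factors are again local, so induction over the players gives $\mathbb E\prod F_x\le\prod\|F_x\|_3$. Take $F_x=e^{tY_x}$ and use $e^v\le1+v+v^2$ for $|v|\le1$. ∎

We say that $Y$ has *upper rate* $\mu$ if $\log\mathbb Ee^{tY}\le(t+3t^2)\mu$ for $0\le t\le1/3$. It has *lower rate* $\mu$ if this holds for $-1/3\le t\le0$. For a sum as in Lemma 1, upper and lower bounds on the mean are upper and lower rates. A variable dominated by a binomial of mean $\mu$ has upper rate $\mu$.

Suppose that $W\le w_0+\sum a_iY_i-\sum a'_jY'_j$, with $w_0$ deterministic, at most ten random terms, and coefficients in $[0,2]$. Let the $Y_i$ have upper rates $\mu_i$ and the $Y'_j$ have lower rates $\mu'_j$. With $\lambda=1/120$, Hölder's inequality gives
$$\log\mathbb Ee^{\lambda W}\le\lambda\Big(w_0+2\sum a_i\mu_i-\tfrac12\sum a'_j\mu'_j\Big).\tag{2}$$

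## V. Bounding the number of displaced players

In Sections V–VII, $K$ is large and $K^{-10}\le\epsilon\le\epsilon_0$ unless stated otherwise. The hypotheses of Theorem 2 imply this. A prime denotes the value after one iteration, and $\Delta$ denotes the increment. Constants may change from line to line.

### A. One-step estimates

Let $p$ count the discontent players together with the 1-players at crowded resources. There are $s+X$ empty resources, at most $2X$ players are not loners, and
$$d\le X,\qquad p\le2X,\qquad J\le X\le p+J.$$

We use three auxiliary quantities.

- $w$ is the number of watchful loners.
- $h$ is the number of hopeful players at crowded resources.
- $H$ counts the 1-players at crowded resources, with weight 2 if content and 1 if watchful.

Define
$$P=p+64\epsilon H+8\epsilon(w+h),\qquad\Gamma_B=\sum_x(b_x-B)_+ .$$

In one iteration, let $E$ be the number of experimenters. Let $I$ be the number of empty resources at which a discontent player settles. Let $k_x$ be the number of players that settle at $x$ with utility 0, and put
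$$O_B=\sum_x\big[(b_x+k_x-B)_+-(b_x-B)_+\big].$$

A *spark* occurs at $x$ in any of the following cases:

1. $x$ holds a watchful loner, and is visited by an experimenter or by a discontent player that does not settle;
2. $x$ is nonempty, all its residents experiment, and it has a visitor;
3. $x$ is crowded, has a hopeful resident, and all its other residents experiment.

The number $\beta$ of resources with a spark is a sum of local indicators, and
$$\mathbb E\beta\le w(2\epsilon+\delta d/N)+\epsilon(d+\epsilon K)+\epsilon h.\tag{3}$$

**Lemma 2.** In every iteration,
$$\Delta p\le2\beta-I-O_1,\qquad \Delta H\le-p+5d+10E,\qquad w'+h'\le p+d+2E.$$

*Proof.* Charge to $x$ the change of $p$ due to its residents and to the players that settle or move there.

If $x$ is empty, the charge is $-1-(k_x-1)_+$ when someone settles, and 0 otherwise. Suppose that $x$ is nonempty and has no spark. If it holds a lone 1-player, the charge is $-(k_x-1)_+$. Otherwise its 1-players are already counted and no new one becomes counted, so the charge is at most $-k_x$. If $x$ has a spark, at most one new 1-player appears and at most one loner becomes counted, so the charge is at most $2-k_x$. Summing proves the first inequality.

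For the second, arrange the residents of each crowded resource in a cycle. If neither a 1-player nor its successor experiments, the weight of that 1-player in $H$ falls by at least 1. Otherwise it rises by at most 1. These players therefore contribute at most $-(p-d)+4E$. Each visitor adds at most two newly counted players, and hopeful players add at most $E$. Each newly counted player has weight at most 2, which gives the bound.

Finally, a new watchful loner was either visited or at a crowded resource. A new hopeful player at a crowded resource had a fellow resident that experimented. This gives the third inequality. ∎

**Lemma 3.** There is a constant $C_1$ with the following property. Let $(B,\kappa)$ be $(1,1)$, or $(\infty,1)$, or $(B,C_1/B)$ for an integer $B\ge C_1$. Then $U_B=\kappa P+\Gamma_B$ satisfies
$$\frac1\lambda\log\mathbb Ee^{\lambda\Delta U_B}\le C\kappa\Big(\epsilon^2K+\frac{L^2}K\mathbf 1_{\{X\le CL\}}\Big)-\kappa\epsilon p-c\rho X\Gamma_B.\tag{4}$$

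*Proof.* Lemma 2 gives
$$\Delta P\le2\beta-I-O_1-\epsilon p-8\epsilon(w+h)+C\epsilon(d+E).$$
Designate $(b_x-B)_+$ content 0-players at each $x$, and let $D$ count those that move to empty resources. Then $\Delta\Gamma_B\le O_B-D$. Both $I$ and $D$ are sums of indicators local at the destination. Their lower rates are $cdX/N$ and $c\rho X\Gamma_B$.

For $B=1$, the terms $O_1$ cancel. For $B=\infty$, we have $O_B=0$. In the remaining case, reveal the discontent players' choices in order. Then $O_B$ is at most the number of choices of a resource at which $b_x$ plus the number of earlier choices is at least $B$. There are at most $(J+d)/(B-1)\le X/(B-1)$ such resources. Thus $O_B$ has upper rate $2dX/(BN)$, and for large $C_1$ it uses at most half of the contribution of $\kappa I$ in (2).

Apply (2) and (3). The term $-8\epsilon(w+h)$ absorbs the terms $\epsilon w$ and $\epsilon h$. Apart from the terms displayed in (4), what remains is
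$$\kappa\big[C(\epsilon+\delta)d-cdX/N\big].$$
Since $d\le X$ and $\delta N\le L$, this is bounded by the first term of (4). ∎

### B. Return times and stationary tails

We have $X\le U_1\le5X+8\sqrt\theta$ and $\epsilon\ge\rho X$. Hence the right side of (4) for $B=1$ is at most $-c\rho U_1^2$ whenever $U_1\ge C(\sqrt\theta+L)$. By Jensen's inequality and concavity, $U_1/(1+U_1)$ then has drift at most $-c\rho$. Optional stopping gives, from every state,
$$\mathbb E\big[\text{time to reach }X\le C(\sqrt\theta+L)\big]\le C/\rho.\tag{5}$$

For the rest of this section and the next, assume $\theta\ge CL^5$ and put
$$\ell=\sqrt{\theta/(A_2L)},\qquad B=\lceil A_3L\rceil.$$
The constant $A_2$ is fixed in Lemma 5. We then take $A_3$ large, $\epsilon_0$ small, and the constant in $\theta\ge CL^5$ large. In particular, $\ell$ exceeds any required multiple of $\epsilon K+L+s$.

**Lemma 4.** Outside a set of stationary probability at most $C\epsilon^{-3}e^{-c\ell}$, there are at least $3K/4$ owners, and
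$$p\le3\ell,\qquad \Gamma_B\le3\ell,\qquad X\le C\sqrt\theta.$$

*Proof.* Assign the level $v=\ell$ to $U_\infty$ and $U_B$, and the level $v=C\sqrt\theta$ to $U_1$. We claim that, at or above its level, each of them has the right side of (4) at most $-\kappa\epsilon^2K$.

This was just shown for $U_1$. For the other two, either $P\ge\ell/2$ or $\Gamma_B\ge\ell/2$, and in both cases the indicator in (4) vanishes. In the first case $p\ge\ell/8$, so $\kappa\epsilon p$ dominates. In the second, $\rho X\Gamma_B\ge\epsilon^2K/(4A_2L)$, which dominates for large $A_3$.

Below the level, the right side of (4) is at most $v$. Each of the three functions therefore satisfies
$$\mathbb Ee^{\lambda U'}\le(1-\epsilon^3)e^{\lambda U}+e^{2\lambda v}.$$
Stationarity and Markov's inequality give $\pi(U\ge3v)\le\epsilon^{-3}e^{-\lambda v}$.

A loner that neither experiments nor is visited for two iterations ends as an owner. The number of non-owners at time 2 is thus at most $3X_0+X_1+2(E_0+E_1)$. Since $\sqrt\theta\le2K\epsilon^{1/4}$, each of these four variables is at most $K/100$ outside a set of the stated probability. ∎

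## VI. Persistence of clusters

A cluster that has grown large rarely dissolves. The potential below therefore rewards both the number of clusters and their growth. It also gives credit for displaced players, who supply future growth.

Let $\mathcal G$ be the set of states with $X\le7\ell$ and at least $3K/4$ owners. Put $n=X-J$, and let $h_2$ count the clusters with a hopeful resident. For a small constant $a\le1$ and a large constant $A_1\ge8$, define
$$Q=\frac{n+a\epsilon w}{A_1\ell},\qquad \phi_Q(b)=\big(1-(2-Q)2^{-b}\big)\mathbf 1_{\{b\ge2\}},\qquad\Phi=\sum_x\phi_Q(b_x)-2\epsilon h_2 .$$
On $\mathcal G$ we have $0\le Q\le1$ and $m/4\le\Phi\le m$.

### A. Drift of the potential

**Lemma 5.** The constants $a,A_1,A_2$ can be chosen so that, for $z\in\mathcal G$,
$$\log\mathbb E_z\big[e^{-\lambda\Delta\Phi};\,z'\in\mathcal G\big]\le K\epsilon^{20}-c\,d(d-1)/N.$$

*Proof.* Put
$$S=\sum_{x:\,b_x\ge2}2^{-b_x},\qquad Z=\#\{x:b_x=1\},\qquad \sigma=\frac S{A_1\ell}\le\frac2{A_1},\qquad R=50L.$$
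Let $e_x$ be the number of 0-players of $x$ that experiment. Consider the following variables.

| | Definition | Rate |
|---|---|---|
| $Y_1$ | Sum of $2^{-b_x-1}$ over resources with $1\le b_x\le R$, $e_x=0$ and $k_x\ge1$ | lower: $c(S+Z)d/N$ |
| $Y_2$ | Half the number of resources with $b_x=0$ and $k_x\ge2$ | lower: $cd(d-1)/N$ |
| $Y_3$ | Sum of $2^{2-b_x}$ over players moving out of a cluster $x$ | upper: $C\rho\ell RS$ |
| $Y_4$ | Sum of $\min(1,2^{e_x+2-b_x})$ over clusters with $e_x\ge2$ | upper: $C\epsilon^2R^2S$ |
| $Y_5$ | Number of clusters with a hopeful resident and $e_x=b_x-1$ | upper: $\epsilon h_2$ |
| $Y_6$ | Number of clusters with $e_x\ge b_x-1$ | upper: $C\epsilon S$ |
| $Y_7$ | Number of watchful loners visited by an experimenter and by no discontent player | lower: $c\epsilon w$ |
| $Y_8$ | Number of owners that do not experiment and are visited in that way | lower: $c\epsilon K$ |
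| $Y_9$ | Number of discontent players choosing a resource that is empty, has $b_x\ge1$, or was chosen by a discontent player of smaller index | upper: $d(Z+C\ell)/N$ |
| $Y_{10}$ | Number of moves by non-loners | upper: $C\rho\ell^2$ |

The rates of $Y_1,Y_3,Y_4$ are stated up to an additive error of $K\epsilon^{21}$. The constants in the table do not depend on $a,A_1,A_2$.

*The rates.* The variable $Y_9$ is dominated by a binomial. All the others are sums of local terms in $[0,1]$, with each move assigned to its destination, so it suffices to bound their means.

A given player moves with probability at most $\epsilon g(s+X+\epsilon N)/(N-1)\le C\rho\ell$, because its destination must be empty or left by all its residents. This handles $Y_3$ and $Y_{10}$. For $Y_4$, use
$$\mathbb E[2^{e_x};e_x\ge2]\le2b_x^2\epsilon^2(1+\epsilon)^{b_x}.$$
For $Y_6$, use $\Pr(e_x\ge b_x-1)\le b_x\epsilon^{b_x-1}$. Each cluster counted by $Y_5$ needs a specified player to experiment.

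The lower rates follow from independence, since $f_0\ge1/2$, $(1-\epsilon)^R\ge1/2$, $(1-1/N)^d\ge1/4$, and there are at least $3K/4$ owners. Clusters larger than $R$ change any of the means by at most $CK\max_{b>R}b^2(0.6)^b\le K\epsilon^{21}$.

*A pathwise bound.* Suppose that $z'\in\mathcal G$. We have
$$\Delta\Phi=\sum_x\big[\phi_{Q'}(b'_x)-\phi_{Q'}(b_x)\big]+S\Delta Q+2\epsilon(h_2-h_2').$$
The resources counted by $Y_1$ and $Y_2$ gain at least the stated amounts.

A shrinking cluster loses at most $\min(1,2^{1-b'_x})$, and $b'_x\ge b_x-e_x-1$. If $e_x\ge2$, this loss is covered by $Y_4$. Otherwise, either a hopeful resident becomes a 1-player, which is covered by $Y_5$, or exactly one player moves, which is covered by $Y_3$. Also $h'_2\le Y_6$ and $w'\ge Y_8$.

Next, $n=K-\sum_xq_x$, where $q_x=\max(b_x,1)$ for nonempty $x$ and $q_x=0$ otherwise. Settling players raise $\sum q_x$ by at most $Y_9$. A move raises it by at most 1 at the destination, and this is offset at the origin if the mover was a loner. Each resource counted by $Y_7$ becomes empty. Hence $\Delta n\ge Y_7-Y_9-Y_{10}$, and
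$$\Delta\Phi\ge Y_1+Y_2-Y_3-Y_4-Y_5+2\epsilon(h_2-Y_6)+\sigma\big[Y_7-Y_9-Y_{10}+a\epsilon(Y_8-w)\big].$$

*Balancing the terms.* Apply (2) to the negative of the right side.

- The term $2\epsilon h_2$ pays for $Y_5$.
- For small $a$, the term $\sigma Y_7$ pays for $\sigma a\epsilon w$.
- The cost of $\sigma Y_9$ is at most $(C/A_1)(S+Z)d/N$, which $Y_1$ pays for when $A_1$ is large.

The term $\sigma a\epsilon Y_8$ supplies a gain of $ca\sigma\epsilon^2K$. Since $\rho\ell^2=\epsilon^2K/(A_2L)$ and $\ell\le2K\epsilon^{1/4}$, the total cost of $Y_3,Y_4,Y_6,Y_{10}$ is at most
$$CA_1\big(A_2^{-1}+L^2\epsilon^{1/4}\big)\,\sigma\epsilon^2K.$$
This is smaller than the gain for large $A_2$ and small $\epsilon_0$. Only $Y_2$ and the additive errors remain. ∎

**Lemma 6.** Let $V=e^{-\lambda\Phi/2}\mathbf 1_{\mathcal G}$. For $z_0\in\mathcal G$,
$$\mathbb E[V(z_3);\,z_1,z_2\in\mathcal G]\le e^{-cK\epsilon^{16}}V(z_0).$$

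*Proof.* Apply Lemma 5 three times, together with the Cauchy–Schwarz inequality. The left side is at most $V(z_0)e^{3K\epsilon^{20}/2}\sqrt\Psi$, where
$$\Psi=\mathbb E\big[e^{-cd_2(d_2-1)/N};\,z_1\in\mathcal G\big].$$
It suffices to prove $\Psi\le e^{-cK\epsilon^{16}}$.

We have $w_1\ge Y_8$ in the first iteration and $d_2\ge Y_7$ in the second. Their lower rates give
$$\mathbb E[e^{-td_2};\,z_1\in\mathcal G]\le e^{-c_1t\epsilon^2K},\qquad0\le t\le1/6.$$
Put $v=c_1\epsilon^2K/2$. If $v\ge1$, then $d(d-1)\ge v(d-v)$. Taking $t=cv/N$ gives $\Psi\le e^{-cv^2/N}\le e^{-cK\epsilon^4}$.

If $v<1$, then $K\le C\epsilon^{-2}$. Choose two owners, and require that they stay and be visited by specified owners in both iterations. This shows that, with probability at least $c(\epsilon/N)^4\ge c\epsilon^{12}$, either $z_1\notin\mathcal G$ or $d_2\ge2$. Thus
$$\Psi\le1-c\epsilon^{12}/K\le1-cK\epsilon^{16}.\qquad∎$$

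### B. Proof of Theorem 2

*Lower bound.* Consider a state outside $\mathcal G$ and outside the exceptional set of Lemma 4. It has $m\ge\ell/B$, because $X\le p+\Gamma_B+Bm$.

A cluster survives three iterations if two specified members of it do not experiment. The number of clusters lost is therefore dominated by $\mathrm{Bin}(m,6\epsilon)$. Except with probability $e^{-c\ell/B}$, at least half survive, and then $V\le e^{-c\ell/B}$.

Run three iterations from $\pi$, and split according to whether $z_0,z_1,z_2$ all lie in $\mathcal G$. Lemmas 4 and 6 give
$$\mathbb E_\pi V\le(1-c\epsilon^{16})\,\mathbb E_\pi V+C\epsilon^{-3}e^{-c\ell/B}.$$
Since $V=1$ at optimal states and $\theta\ge CL^5$,
$$\alpha\le\mathbb E_\pi V\le C\epsilon^{-19}e^{-c\ell/B}\le\exp\big(-c\sqrt\theta L^{-3/2}\big).$$

On $\mathcal G$ we have $V\ge e^{-\lambda m/2}$. Markov's inequality and the first observation above give the lower bound on $m$. Lemma 4 gives the upper bound on $X$.

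*Upper bound.* From a state with $X\le C\sqrt\theta$, prescribe five iterations.

- In the first three, nobody experiments, and all discontent players settle on distinct empty resources. After these, $p=0$.
- In the fourth, all but one member of each cluster move to distinct empty resources, and nobody else experiments.
- In the fifth, nobody experiments.

Enough empty resources are always available, and the final state is optimal.

Each iteration places some number $i\le C\sqrt\theta$ of players, and succeeds with probability at least $(1-\epsilon)^K\,i!\,(\epsilon^2/N)^i$. Since $\sqrt\theta\ge K\sqrt\epsilon$, this is at least $e^{-C\sqrt\theta L}$. Repeating the attempt and using (5) gives $T\le(C/\rho)e^{C\sqrt\theta L}$. Finally, $\log(1/\rho)\le C(\log\theta+L)$, and (1) completes the proof. ∎

## VII. Limit Markov chain

### A. Coupling with the exact chain

A state is *quiet* if every player is an owner or a content 0-player in a cluster. A *cycle* runs from a quiet state to the next quiet state, and lasts at least one iteration. Put $M=K^{1/100}$. The following lemma is proved in Appendix A.

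**Lemma 7.** Let $\theta\le M$, and start a cycle with $J\le M$. There is an exceptional event of probability $O(\rho K^{-1/2})$ outside which the following hold.

(a) The probabilities of the changes of cluster sizes equal $\rho$ times the rates of $\Pi_\theta$, with total error $O(\rho K^{-1/2})$.

(b) The contribution to $\mathbb E[\text{length}-1]$ is $O(K\epsilon)$.

Over a time $\rho$, the probabilities of the changes of $\Pi_\theta$ equal $\rho$ times its rates, up to $O(\rho^2M^4)$. Let $t\le K^{1/4}$. As long as $J\le M$, the first $t/\rho$ cycles can therefore be coupled with $\Pi_\theta$ on $[0,t]$, with failure probability $o(1)$. Since $K\epsilon\to0$, these cycles take $(1+o(1))t/\rho$ iterations with probability $1-o(1)$.

In $\Pi_\theta$, the variable $J$ increases at a rate between $\theta/(s+J+2)$ and $\theta$. It decreases at a rate between $J^2$ and $2J(s+J)$. By comparison with a birth and death chain, the expected time to reach $J=0$ from any state is at most
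$$\sum_{k\ge1}\sum_{i\ge0}\frac{\theta^i}{k^2(k+1)^2\cdots(k+i)^2}\le2e^\theta.\tag{6}$$
In particular, $\alpha_s(\theta)$ is well defined and positive. In every use of the coupling below, $\theta t$ and the initial value of $J$ are polylogarithmic in $K$, so $J\le M$ holds throughout with probability $1-o(1)$.

### B. Convergence time

**Lemma 8.** If $\theta$ stays bounded, then $T=O(1/\rho)$. If $\theta=O(\log^5K)$, then $T\ge c\max(1,\theta)^3/\rho$ for large $K$.

*Proof.* Let $\theta$ be bounded, so that $\epsilon=O(K^{-2})$. By (5), the chain reaches $X=O(\log K)$ in expected time $O(1/\rho)$. From there, Lemma 2 shows that neither $p$ nor $p+J$ increases before the first spark.

By (3), the first iteration has a spark with probability $o(1)$. At each later iteration before the first spark, Lemma 2 bounds the mean of $w+h$ by $O(\log K)$. The probability of a first spark is then $O(K^{-2}\log^3K)$ per iteration. Thus, with probability $1-o(1)$, no spark occurs in $K^{3/2}$ iterations.

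Suppose that $p>0$ and that nobody experiments for three iterations. Then a discontent player is present in one of them, and it settles on an empty resource with probability at least $1/(2N)$. Consequently $p$ reaches 0 within $K^{3/2}$ iterations with probability $1-o(1)$. Two more iterations without experiments give a quiet state with $J=O(\log K)$.

By (6) and the coupling, the optimum is then reached within $O(1/\rho)$ iterations with probability at least $1/3$. Since $K^{3/2}=o(1/\rho)$, repeating the attempt proves the upper bound.

For the lower bound, start from a quiet state with $J=4$. In $\Pi_\theta$, jumps from $J=4$ to $J=3$ occur at rate at most $C$. At levels 1, 2 and 3, the ratio of downward to upward rates is at most $C/\theta$. By gambler's ruin, the probability of reaching 0 from 3 before returning to 4 is at most $C/\max(1,\theta)^3$. For small $c$, the probability of reaching 0 by time $c\max(1,\theta)^3$ is therefore at most $1/4$. Optimal states are quiet, so the coupling transfers this bound to TEL. ∎

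### C. Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Let $\theta\to\theta_0<\infty$. Lemma 8 gives the order of $T$. For fixed $t$, the coupling and the continuity of the rates in $\theta$ give
$$\rho\,\varphi(\lfloor t/\rho\rfloor)\to\int_0^t\Pr\big(\Pi_{\theta_0}(v)=\emptyset\mid\Pi_{\theta_0}(0)=\emptyset\big)\,dv.$$
By (1), every limit point of $\alpha$ is within $O(1/t)$ of this integral divided by $t$. Letting $t\to\infty$ gives $\alpha\to\alpha_s(\theta_0)$.

Now let $\theta\to\infty$. If $\theta\ge CL^5$, Theorem 2 gives $\alpha\le e^{-c\theta^{1/5}}$. Otherwise $\theta=O(\log^5K)$. In $\Pi_\theta$, returns to $\emptyset$ occur at rate at most $2(s+1)$, and each stay has mean $(s+2)/\theta$. The coupling with $t=1$ and the upper bound in (1) give $\alpha\le C/\theta+o(1)$. ∎

*Proof of Theorem 3.* Put $r=(1+G)/(1-G)\in[1,3]$, so that $1/\rho=N(KN/\theta)^r$. At $\theta=1$, Lemma 8 gives $T=O(K^{1+2r})$, which is the stated order.

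For the lower bound, there are three cases.

- If $\epsilon<K^{-10}$, leaving a non-optimal quiet state takes expected time at least $1/(K\epsilon)>K^9$.
- If $\epsilon\ge K^{-10}$ and $\theta<CL^5$, Lemma 8 gives $T\ge cN(KN)^r$.
- If $\theta\ge CL^5$ with $C$ large, Theorem 2 and $2\log K\le\log\theta+L$ give $T\ge K^7$.

Since $1+2r\le7$, the result follows. ∎

## VIII. Conclusion

In the collision game with a fixed number of spare resources, TEL selects the optimum only while $KN\epsilon/g$ is small. The obstacle is that displaced players accumulate in long-lived clusters. This limits the speed obtainable by raising the noise, and gives the cubic law when $g=1$. ODL has a different obstacle: above load one half, discontent spreads faster than it is resolved.

The bounds of Theorem 2 leave a factor $L^{5/2}$ between the two exponents. Closing this gap remains open, as does the analysis of TEL with a growing number of spare resources or a general interference graph.

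## Appendix A. Probabilities involved in a TEL cycle

We prove Lemma 7. Here $K\epsilon\le K^{-0.99}$, $\delta=O(K^{-1}\log K)$ and $K\epsilon^2\le M\rho$.

### A. Transitions before a player becomes discontent

An *incident* is a move, a visit to a watchful loner, or a utility of 1 for a hopeful cluster member. Before the first incident, the cluster sizes do not change, and any iteration without experiments ends the cycle. The probability that $k$ iterations pass without an incident and without ending the cycle is thus at most $(K\epsilon)^k$.

The first incident has the following probabilities.

| First incident | Iteration | Probability |
|---|---|---|
| Move from cluster $i$ to an empty resource | 1 | $\rho b_i(s+J)(1+O(K\epsilon+1/K))$ |
| Move to a nonempty resource | 1 | $O(M\epsilon^2)$ |
| Any move | $k\ge2$ | $O((K\epsilon)^{k-1}M^2\rho)$ |
| Hopeful cluster member gets utility 1 | $k\ge2$ | $O((K\epsilon)^{k-2}M\epsilon^2)$ |
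| Visit to a watchful loner | 2 | $K\epsilon^2(1+O(K\epsilon+M/K))$ |
| Visit to a watchful loner | $k\ge3$ | $O((K\epsilon)^{k-2}K\epsilon^2)$ |

The last three rows each require experiments affecting the same resource at two consecutive iterations. Declare all rows except the first and fifth exceptional.

In the first row, also require that nobody else experiments in that iteration or the next. The cycle then ends with cluster $i$ reduced by one.

In the fifth row, require exactly one experiment in each of the two iterations, each by an owner. The result is one discontent player, an otherwise quiet configuration, and $s+J+1$ empty resources.

Failures of these two requirements lie within the displayed errors, and we declare them exceptional too. The total exceptional probability so far is $O(\rho K^{-1/2})$.

### B. Transitions of the discontent player

Suppose that the discontent player settles on an owner's resource. The owner becomes watchful, and then discontent one iteration later. Call its next choice *regular*. At that moment, its old resource holds a lone 0-player.

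A regular choice that ends in settling has four possible effects.

- At one of the $s+J+1$ empty resources, the original cluster sizes are restored.
- At one of the $m$ clusters, that cluster grows by one.
- At the player's old resource, a cluster of size 2 is created.
- At an owner's resource, the process repeats. The lone 0-player left behind is an owner by the next regular choice.

Each of the $s+J+m+2$ terminal resources is chosen with probability $1/N$.

Declare the following events exceptional.

1. An experimenter leaves or visits a resource that has no owner, or the resource chosen by the discontent player.
2. The discontent player chooses a resource without an owner, except when it settles at a terminal resource in a regular choice.
3. Someone experiments in the two iterations following termination.

Outside these events, an experiment or a refusal to settle only makes an owner watchful for one iteration. The process therefore evolves as described and ends in a quiet state. It terminates or becomes exceptional after $O(N)$ iterations in expectation.

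During the process, there are $O(M+w)$ resources without an owner, and they have $O(M+w)$ residents. Each iteration creates at most $K\epsilon+\delta$ watchful loners in expectation. The choices that are not regular are the first one and those following a refusal, and their expected number is $1+O(\delta N)$. Summing over the iterations, the conditional exceptional probability is
$$O(MN\epsilon+M\delta+M/N)=O(K^{-0.9}).$$

Up to this error, the terminal resource is uniform. Multiplying by $K\epsilon^2=\theta\rho$ gives the upward rates of $\Pi_\theta$, which proves (a). The contribution to $\mathbb E[\text{length}-1]$ is $O(K\epsilon+K\epsilon^2N)=O(K\epsilon)$, which proves (b). ∎

## Appendix B. Probabilities involved in ODL

We prove Theorem 4. In ODL, each content player's benchmark is the resource it has just used. Hence every 1-player is an owner. Also, each lone 0-player has just shared its resource with a player that is now discontent, so there are at most $d$ of them.

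### A. Exponential lower bound

If $\eta\le\epsilon^K$ and $\epsilon<1/2$, the first experiment takes expected time at least $2^K/K$. We may therefore assume that $K/N\ge1/2+\zeta$ or that $\epsilon\ge1/2$.

Put $v=8/\zeta$ and $\Lambda=d+vJ$. At most $2\Lambda$ players are not owners. We show that, for a small constant $t>0$, every state satisfies
$$\mathbb Ee^{-t\Lambda'}\le e^{-t\Lambda}+e^{-cK}.\tag{7}$$
Fix a small constant $\eta_0$. Let $E_0$ be the number of cluster members that experiment, which has upper rate $2\eta J$.

*Case 1: $\eta\ge\eta_0$ or $d\ge\eta_0K/2$.* Every resource with at least two visitors contributes at least 1 to $\Lambda'$. The number of such resources is a local sum with mean at least $cK$. Lemma 1 gives (7).

*Case 2: $\eta<\eta_0$ and $vJ\ge\eta_0K/2$.* Here $\Lambda'\ge v(J-E_0)$, so $\mathbb Ee^{-t\Lambda'}\le e^{-tvJ/2}\le e^{-cK}$.

*Case 3: $\eta<\eta_0$ and $\Lambda\le\eta_0K$.* Consider an owner that stays and receives exactly one visitor. Its resource contributes $2$, $1$ or $v$ to $\Lambda'$, with respective probabilities $(1-\epsilon)^2$, $2\epsilon(1-\epsilon)$ and $\epsilon^2$. The mean contribution is
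$$\chi=2(1-\epsilon)+v\epsilon^2\ge2-1/v.$$
Under either of our two assumptions, $\chi K/N\ge1+3\zeta/2$.

The expected number $\mu$ of visitors of an owner satisfies $(d+\eta K/2)/N\le\mu\le2\eta_0$. Exactly one visitor arrives with probability at least $\mu(1-\mu)$. For small $\eta_0$, the total $Y$ of these contributions thus satisfies
$$\mathbb EY\ge\chi\frac KN(1-2\eta_0)^3\Big(d+\frac{\eta K}2\Big)\ge(1+\zeta)\Big(d+\frac{\eta K}2\Big).$$

We have $\Delta\Lambda\ge Y-d-vE_0$, and $Y/v$ is a local sum. Lemma 1 and the Cauchy–Schwarz inequality give
$$\frac1t\log\mathbb Ee^{-t\Delta\Lambda}\le d+2(1+6vt)\eta_0\eta K-(1-6vt)(1+\zeta)\Big(d+\frac{\eta K}2\Big)\le0$$
for small $t$. The three cases cover all states, which proves (7).

The given initial state has $\Lambda=v(K-1)$, and optimal states have $\Lambda=0$. By (7) and optional stopping, the probability of reaching the optimum within $i$ iterations is at most $(i+1)e^{-cK}$. This proves (a).

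### B. Fast convergence below load one half

Let $F$ count the players that receive utility 0, excluding 0-players that use their benchmark. Each is a colliding visitor or an owner hit by one. So $F$ is at most twice the number of colliding visitors.

Given the other choices, a visitor collides with probability at most $K/N$. Hence $\mathbb EF\le(1-2\zeta)(d+\eta K)$. Let $b$ be the total number of 0-players. Since $\epsilon\le\eta$,
$$\mathbb Ed'\le(1-2\zeta)(d+\eta K),\qquad\mathbb Eb'\le(1-\eta)b+\eta(d+\eta K).$$

Iterating gives $\mathbb E(d_i+b_i)\le2Ke^{-\eta i}+C\eta K$ from every state. A state is optimal exactly when $d+b=0$. Letting $i\to\infty$ gives $1-\alpha\le C\eta K$. At $i=\lceil2\eta^{-1}\log K\rceil$, the state is optimal with probability at least $1/2$. Repeating the attempt proves (b). ∎
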